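# Gaussian Noise for Partially Ordered Data, Optimal up to a Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private counting when every record is a vector of $d$ bits that respects a known partial order. For any partial order, we compute in time $O(d^4)$ a private Gaussian noise distribution whose total squared error is within an absolute constant factor of the best Gaussian noise. Up to that constant, this solves the enclosing ellipse problem posed by Joseph, Ribero, and Yu. For $\rho\le 1/2$, the mechanism is also within a constant factor of every $\rho$-zCDP mechanism, in the worst case over databases of arbitrary size. Both guarantees extend, in polynomial time, to the largest per-count mean squared error and to any efficiently computable symmetric norm of these errors.

## 1 Introduction

The Gaussian mechanism makes a sum private by adding noise that hides any one record. When records have structure, correlating the noise across coordinates can reduce error substantially. The best correlation solves a geometric problem: find the smallest ellipse that contains every possible record. This is a semidefinite program with one constraint per record, so it is only directly useful when there are few possible records.

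Partially ordered data is a natural case with exponentially many. Suppose a university wants to publish how many students have passed each of $d$ courses. A student who has passed a course has also passed its prerequisites, so each transcript is a bit vector that respects a partial order. Surveys with skip logic and software dependencies have the same form. For a fixed privacy level, the best variance per count is of order $d$ when there are no prerequisites, and of order $\log^2 d$ when the courses form one sequence. A general partial order can mix these two behaviors at every scale.

Joseph, Ribero, and Yu [JRY24] studied this counting problem under pure differential privacy and left the Gaussian version open. They pointed out that the earlier solutions for count and vote [JY24] depend on a symmetry that partial orders lack.

### 1.1 Contributions

We solve their problem up to an absolute constant factor, for every partial order (Theorem 3.14). Our mechanism turns a probability distribution over chains into an electrical network and adds the Gaussian free field of that network. Every such field is private, and finding a good one only requires longest path computations and linear algebra.

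The main technical result is that this family of fields always comes within a constant factor of the best ellipse (Theorem 3.12). This holds for any symmetric norm of the variances, including their sum and their maximum. It follows that, for $\rho\le1/2$, no $\rho$-zCDP mechanism, Gaussian or otherwise, improves on our worst-case error by more than a constant factor. For $(\varepsilon,\delta)$-DP with $0<\delta\le\varepsilon\le1/4$, the factor is $O(\log(1/\delta))$. The constant that our proof gives is large, and we have not optimized it.

We also show that the known general route to such a result is closed. It requires approximately maximizing a quadratic form over the records, and for partial orders this is NP-hard within every constant factor (Theorem 3.15).

### 1.2 Related Work

The closest work is [JRY24], which proposes a sampler for the $K$-norm mechanism [HT10] on partially ordered data. Our results do not rely on that sampler. Joseph and Yu [JY24] found optimal ellipses for count and vote, and Lebeda, Nikolov, and Tang [LNT25] found optimal Gaussian noise for marginal queries. These solutions are exact, but their domains are highly symmetric. A total order gives the continual counting problem [DNPR10, CSS11], whose optimal Gaussian error is known almost exactly [HUU23]. Running a continual counter on each chain of a minimum chain partition is within $O(\log^2 d)$ of optimal for the largest variance, and Section 4 shows that this loss can occur.

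Optimal Gaussian noise is the subject of the matrix and factorization mechanisms [LMH+15, NTZ13, ENU20]. In that language, we approximate the $\gamma_2$ and $\gamma_F$ norms of the matrix whose columns are all the records. The generic algorithms take time polynomial in the number of columns. Nikolov and Tang [NT24] remove this dependence given an oracle for quadratic maximization, which is the oracle that Theorem 3.15 rules out. The comparison between Gaussian noise and arbitrary mechanisms (Lemma 2.6) is essentially known [BDKT12, ENU20, NT24].

Our proof borrows several ideas. Lemma 3.4 is a majorizing measure bound of the kind that characterizes convergence of orthogonal series [Tal90, Pas10, Bed13], a setting that corresponds to a single weighted chain. We prove it using the facility location radii of Mettu and Plaxton [MP03]. Lemma 3.6 resembles the recursive random cuts used for series-parallel graphs [GNRS04]. Lemma 3.7 uses the Ramsey partitions of Mendel and Naor [MN07], with locally varying padding in the spirit of [ABN11]. Minimizing effective resistances is a known convex problem [GBS08], and Algorithm 1 is a greedy method from optimal design [Fed72].

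## 2 Preliminaries

We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$. For symmetric matrices, $\le$ is the positive semidefinite order. The nuclear norm $\|\cdot\|_*$ is the sum of singular values. Running times count real arithmetic operations and standard Gaussian draws.

### 2.1 Differential Privacy

A database is a finite multiset of records. Two databases are *neighbors* if one is the other with a single record added.

**Definition 2.1** ([DMNS06, BS16]). A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if $\mathbb P[\mathcal M(X)\in S]\le e^\varepsilon\,\mathbb P[\mathcal M(X')\in S]+\delta$ for all neighbors $X,X'$ and events $S$. It is *$\rho$-zCDP* if, for all neighbors and all $\alpha>1$, the Rényi divergence of order $\alpha$ between $\mathcal M(X)$ and $\mathcal M(X')$ is at most $\rho\alpha$.

**Lemma 2.2** ([BS16]). The Rényi divergence of order $\alpha$ between $N(v,\Sigma)$ and $N(0,\Sigma)$ is $\alpha v^\top\Sigma^{-1}v/2$. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.

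A norm on $\mathbb R^d$ is *symmetric* if permuting coordinates and changing their signs preserve it. Such norms are monotone on nonnegative vectors. Throughout, $\|\cdot\|$ is a symmetric norm.

**Definition 2.3.** The *error* of $\mathcal M$ for a statistic $T$ is
$$\operatorname{err}(\mathcal M)=\sup_X\left\|\left(\mathbb E\,(\mathcal M(X)_i-T(X)_i)^2\right)_{i=1}^d\right\|,$$
where $X$ ranges over databases of all sizes. The $\ell_1$ norm gives total squared error, and the $\ell_\infty$ norm gives the largest per-count mean squared error.

### 2.2 Partially Ordered Data

**Definition 2.4.** Let $(P,\preceq)$ be a poset with $d$ elements, given by its relation matrix. A *chain* is a nonempty totally ordered subset. A *filter* is a set $F$ such that $x\in F$ and $x\preceq y$ imply $y\in F$. A *record* is the indicator vector $\mathbf 1_F$ of a filter, and $T(X)$ is the sum of the records in $X$.

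We do not need $P$ to have a root. The records span $\mathbb R^P$, since every suffix of a linear extension is a filter.

**Definition 2.5.** A positive definite matrix $\Sigma$ *encloses* $P$ if $\mathbf 1_F^\top\Sigma^{-1}\mathbf 1_F\le1$ for every filter $F$, or equivalently $\mathbf 1_F\mathbf 1_F^\top\le\Sigma$. Define
$$\mathrm{OPT}=\inf\{\|\operatorname{diag}\Sigma\| : \Sigma\text{ encloses }P\}.$$

By Lemma 2.2, releasing $T(X)+N(0,\Sigma/(2\rho))$ is $\rho$-zCDP exactly when $\Sigma$ encloses $P$. A uniform point of the ellipse $\{v:v^\top\Sigma^{-1}v\le1\}$ has expected squared length $\operatorname{tr}\Sigma/(d+2)$, so the $\ell_1$ case is the problem posed in [JRY24]. The same quantity limits all private mechanisms. Appendix A proves the following version of this fact.

**Lemma 2.6.** If $\mathcal M$ is $\rho$-zCDP with $\rho\le1/2$, then $\operatorname{err}(\mathcal M)\gtrsim\mathrm{OPT}/\rho$. If $\mathcal M$ is $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon\le1/4$, then $\operatorname{err}(\mathcal M)\gtrsim\mathrm{OPT}/\varepsilon^2$.

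Our lower bounds on ellipses use one standard inequality. Let $V$ have columns $v_i$, let $Q$ be a nonnegative diagonal matrix, and let $\Sigma$ be positive definite. Applying $\|AB\|_*\le\|A\|_F\|B\|_F$ to $A=Q^{1/2}\Sigma^{1/2}$ and $B=\Sigma^{-1/2}V$ gives
$$\|Q^{1/2}V\|_*^2\le\operatorname{tr}(Q\Sigma)\sum_i v_i^\top\Sigma^{-1}v_i.\tag{1}$$

**Lemma 2.7.** Let $v_1,\dots,v_m\in\{0,1\}^m$ be the indicators of the nonempty suffixes of $(1,\dots,m)$. Every positive definite $\Sigma$ satisfies
$$\frac{\operatorname{tr}\Sigma}{m}\cdot\frac1m\sum_{i=1}^m v_i^\top\Sigma^{-1}v_i\ge\frac{\ln^2(m+1)}{\pi^2}.$$

*Proof.* The triangular all-ones matrix has singular values $\left(2\sin\frac{(2i-1)\pi}{4m+2}\right)^{-1}\ge\frac m{\pi i}$ for $1\le i\le m$ (see, e.g., [HUU23]). Sum these and apply (1) with $Q=I$. ∎

## 3 A Near-Optimal Mechanism

### 3.1 Chain Noise

Along any chain, a record switches from 0 to 1 at most once. This observation supplies a family of enclosing matrices.

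**Definition 3.1.** For a chain $\Gamma=\{p_1\prec\dots\prec p_k\}$, let $L_\Gamma$ be the symmetric matrix with
$$v^\top L_\Gamma v=\sum_{i=1}^k(v_{p_i}-v_{p_{i-1}})^2,\qquad\text{where }v_{p_0}=0.$$
Let $\mu$ be a distribution over chains whose support covers $P$. Then $L_\mu=\mathbb E_{\Gamma\sim\mu}L_\Gamma$ is positive definite, and we set $G_\mu=L_\mu^{-1}$. We call $N(0,G_\mu)$ *chain noise*, and define
$$\Lambda=\min_\mu\|\operatorname{diag}G_\mu\|.$$

The minimum is attained because $(G_\mu)_{xx}\ge1/(L_\mu)_{xx}\ge1/(2\,\mathbb P[x\in\Gamma])$.

The matrix $L_\mu$ is the Laplacian of a network grounded at an extra vertex $p_0$. The conductance of an edge is the probability that $\Gamma$ steps along it. Chain noise is the Gaussian free field of this network, and its variance at $x$ is the effective resistance from $x$ to the ground.

**Lemma 3.2.** Every $G_\mu$ encloses $P$. In particular, $\mathrm{OPT}\le\Lambda$.

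*Proof.* We have $\mathbf 1_F^\top L_\Gamma\mathbf 1_F\in\{0,1\}$ for every filter $F$ and chain $\Gamma$. Average over $\Gamma$. ∎

The next three subsections prove that $\Lambda\lesssim\mathrm{OPT}$. The best $\mu$ defines a metric on $P$, and we first bound $\sqrt\Lambda$ by the total weight of a collection of balls in that metric. We then construct a random record that forces every enclosing ellipse to pay for some of these balls. Finally, we show that the remaining balls have total weight only a small multiple of $\sqrt\Lambda$.

### 3.2 From the Optimal Network to a Metric

It suffices to prove $\Lambda\lesssim\mathrm{OPT}$ for norms of the form $\|\cdot\|+\eta\|\cdot\|_1$ with $\eta>0$, and then let $\eta\to0$. Through Section 3.4 we assume the norm has this form. Fix an optimal $\mu$, and write $L=L_\mu$ and $G=G_\mu$.

**Lemma 3.3.** There are weights $q_x>0$, vectors $u_x\in\mathbb R^P$ with $\|u_x\|_2\le1$, heights $h(x)\in[0,1]$, and a metric $D$ on $P$ of diameter at most 2 with the following properties.

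1. $\sum_xq_xG_{xx}=\Lambda$, and $\sum_xq_xg_x\le\|g\|$ for all $g\in\mathbb R^P$.
2. If $G_{xx}<G_{yy}$, then $q_x\le q_y$.
3. The matrix $U$ with columns $\sqrt{q_x}\,u_x$ has $\|U\|_*=\sqrt\Lambda$.
4. For all $x,y$, we have $D(x,y)\ge\|u_x-u_y\|_2$ and $D(x,y)^2\ge|h(x)-h(y)|$. If $x\preceq y$, then $D(x,y)^2=h(y)-h(x)$.

*Proof.* Move from $\mu$ toward any distribution $\mu'$ over chains. The one-sided derivative of the objective is nonnegative. It equals the maximum of $\operatorname{tr}(QG(L-L_{\mu'})G)$ over subgradients $q$ of the norm at $\operatorname{diag}G$, where $Q=\operatorname{diag}(q)$. By the minimax theorem, one subgradient $q$ makes this expression nonnegative for all $\mu'$. Every subgradient satisfies item 1, so
$$\operatorname{tr}(QGL_\Gamma G)\le\operatorname{tr}(QG)=\Lambda\quad\text{for every chain }\Gamma.\tag{2}$$
Since $\operatorname{diag}G$ is positive and the original norm is monotone, $q_x\ge\eta$. Swapping two entries of $\operatorname{diag}G$ preserves its norm, so by item 1 the swap cannot increase its inner product with $q$. This is item 2.

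Set $u_x=\Lambda^{-1/2}Q^{1/2}Ge_x$. These vectors are distinct. The matrix $U=\Lambda^{-1/2}Q^{1/2}GQ^{1/2}$ is positive definite with trace $\sqrt\Lambda$, which gives item 3.

With $u_{p_0}=0$, inequality (2) says that $\sum_i\|u_{p_i}-u_{p_{i-1}}\|_2^2\le1$ along every chain. Let $h(x)$ be the largest value of this sum over chains with top element $x$. Then $\|u_x\|_2^2\le h(x)\le1$. Extending a chain shows that $h(y)\ge h(x)+\|u_y-u_x\|_2^2$ whenever $x\prec y$. Hence
$$D(x,y)=\max\left\{\|u_x-u_y\|_2,\ \sqrt{|h(x)-h(y)|}\right\}$$
is a metric of diameter at most 2 that satisfies item 4. ∎

Write $B(x,r)$ for the closed ball in $D$, write $q(S)=\sum_{x\in S}q_x$, and let $\mathcal R=\{1,\frac12,\frac14,\dots\}$. Powers of two may have negative exponents.

**Lemma 3.4.** There are sets $Z_r\subseteq P$ for $r\in\mathcal R$ such that distinct points of $Z_r$ are more than $8r$ apart, and
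$$\sqrt\Lambda\lesssim\sum_{r\in\mathcal R}\sum_{z\in Z_r}r\sqrt{q(B(z,r))}.$$

*Proof.* The singular values $\sigma_i$ of $U$ are at most $\sqrt{q(P)}$. Letting $\tau$ range over $\sqrt{q(P)}\cdot\mathcal R$, we therefore have
$$\sqrt\Lambda=\sum_i\sigma_i\le2\sum_\tau\frac1\tau\sum_i\min(\sigma_i^2,\tau^2).\tag{3}$$

Fix $\tau$. Let $r_\tau(x)\le2$ be the least power of two $r$ with $r^2q(B(x,r))\ge\tau^2$. Scan $P$ in increasing order of $r_\tau$, and make $x$ a center unless an earlier center lies within $4r_\tau(x)$ of it. Distinct centers $z,z'$ are then more than $4\max(r_\tau(z),r_\tau(z'))$ apart. Each $x$ lies within $4r_\tau(x)$ of a center $z(x)$ with $r_\tau(z(x))\le r_\tau(x)$.

If $z$ is a center and $x\in B(z,r_\tau(z))$, then $r_\tau(x)\ge r_\tau(z)$. Otherwise $z(x)$ would be a different center within $3r_\tau(z)$ of $z$. The balls $B(z,r_\tau(z))$ are disjoint, so the number $n$ of centers satisfies
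$$n\tau^2\le\sum_z r_\tau(z)^2q(B(z,r_\tau(z)))\le\sum_xq_xr_\tau(x)^2.$$
Replacing each $u_x$ by $u_{z(x)}$ turns $U$ into a matrix of rank at most $n$, at squared Frobenius distance at most $16\sum_xq_xr_\tau(x)^2$. The Eckart–Young theorem now gives
$$\sum_i\min(\sigma_i^2,\tau^2)\le17\sum_xq_xr_\tau(x)^2.$$

If $r_\tau(x)=2r$, then $\tau>r\sqrt{q(B(x,r))}$. Substituting into (3) and summing a geometric series in $\tau$ for each $x$ and $r$ yields
$$\sqrt\Lambda\lesssim\sum_xq_x\sum_{r\in\mathcal R}\psi_x(r),\qquad\psi_x(r)=\frac r{\sqrt{q(B(x,r))}}.$$

Call $x$ *$r$-doubling* if $q(B(x,16r))\le1024\,q(B(x,r))$. If it is not, then $\psi_x(16r)\le\psi_x(r)/2$. Since $\sum_{r\in\mathcal R}\psi_x(r)\le\sum_{r\in\mathcal R}\psi_x(16r)<\infty$, it follows that
$$\sum_{r\in\mathcal R}\psi_x(r)\le2\sum_{r\in\mathcal R:\ x\text{ is }r\text{-doubling}}\psi_x(16r).$$

Let $Z_r$ be a maximal set of $r$-doubling points with pairwise distances greater than $8r$. Assign each $r$-doubling point to some $z\in Z_r$ within distance $8r$. The set $A_z$ assigned to $z$ has diameter at most $16r$, so
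$$\sum_{x\in A_z}q_x\psi_x(16r)\le16r\sqrt{q(A_z)}\le512\,r\sqrt{q(B(z,r))}.$$
Summing over $z$ and $r$ completes the proof. ∎

We call $(z,r)$ with $r\in\mathcal R$ and $z\in Z_r$ a *site*, and call $r\sqrt{q(B(z,r))}$ its *weight*. We classify sites by how many elements lie near them and by how often the random chain visits them. For $S\subseteq P$, let $\operatorname{hit}(S)=\mathbb P_{\Gamma\sim\mu}[\Gamma\cap S\neq\emptyset]$. Set $N_0=1$ and $N_j=2^{2^j}$ for $j\ge1$. For $j\ge0$, set
$$a_j=2-\frac1{j+1},\qquad\gamma_j=\frac{a_{j+1}-a_j}2=\frac1{2(j+1)(j+2)},\qquad K_j=4^{j+5}.$$

**Definition 3.5.** The *level* of a site $(z,r)$ is the least $j\ge0$ with $|B(z,a_{j+1}r)|<N_{j+1}$. For a site of level $j$, let
$$c(z,r)=\operatorname{hit}\big(B(z,(a_j+\gamma_j)r)\big)>0.$$
The site is *stable* if
$$|B(z,3K_jr)|<N_{j+1}\qquad\text{and}\qquad\operatorname{hit}(B(z,3K_jr))\le2c(z,r).$$

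By minimality, a site of level $j$ has $|B(z,a_jr)|\ge N_j$.

### 3.3 From the Metric to a Random Record

Let $Y\subseteq P$. An *$r$-component* of $Y$ is a connected component of the graph on $Y$ that joins points at distance at most $r$. An *$r$-cell* is a nonempty intersection of an $r$-component with a slab $\{x:ir^2\le h(x)<(i+1)r^2\}$, where $i\in\mathbb Z$. The next lemma charges an enclosing ellipse for the cells at all scales at once.

**Lemma 3.6.** For every $Y\subseteq P$,
$$\sum_{r\in\mathcal R}\ \sum_{r\text{-cells }C\text{ of }Y}r\sqrt{q(C)}\lesssim\sqrt{\mathrm{OPT}}.$$

*Proof.* We construct a random filter of $Y$, expand it in an orthonormal system, and apply (1).

*The random filter.* Fix $\xi\in[0,1)$. Give the interval $[-\xi,2-\xi)$ depth $-1$ and bisect it repeatedly, so that the half-open intervals of depth $s$ have length $2^{-s}$. The *clusters* of depth $s\ge0$ are the $2^{-s/2}$-components of $Y$, and $Y$ is the only cluster of depth $-1$. Clusters refine as the depth grows. A *node* $v=(S,I)$ is a cluster and an interval of the same depth. Give each node an independent uniform sign $\omega_v$.

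Each $x\in Y$ follows a nested sequence of intervals $I_s(x)$, starting at depth $-1$. If $S$ is its cluster at depth $s$, then $I_{s+1}(x)$ is the lower half of $I_s(x)$ when $\omega_{(S,I_s(x))}=1$, and the upper half otherwise. Let $t(x)$ be the limit point of these intervals, and set
$$F=\{x\in Y:h(x)>t(x)\}.$$

To see that $F$ is a filter of $Y$, suppose $x\prec y$ with $x\in F$ and $y\notin F$. Then $t(x)<h(x)\le h(y)\le t(y)$. Let $s$ be the last depth with $I_s(x)=I_s(y)$. The closure of this interval contains both heights, so $D(x,y)\le2^{-s/2}$. Thus $x$ and $y$ share a cluster at depth $s$ and choose the same half, a contradiction.

*The expansion.* All points in a cluster $S$ of depth $s$ have the same interval $I_s$. Call $v=(S,I)$ *active* if this interval is $I$. This event has probability $2^{-s-1}$ and depends only on signs of smaller depth. The variables
$$\zeta_v=2^{(s+1)/2}\,\omega_v\,\mathbf 1[v\text{ is active}]$$
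are therefore orthonormal.

Let $\beta_v=\mathbb E[\zeta_v\mathbf 1_F]$ and $Y_v=\{x\in S:h(x)\in I\}$. If $x\notin S$, then $t(x)$ does not depend on $\omega_v$. If $x\in S$, then given activity and $\omega_v$, the threshold $t(x)$ is uniform on the chosen half of $I$. Hence $\beta_v$ vanishes outside $Y_v$, and
$$\beta_v(x)=2^{-(s+1)/2}\theta_s(x)\quad\text{for }x\in Y_v,$$
where $\theta_s(x)$ is the distance from $h(x)$ to the nearer endpoint of $I$, divided by the length of $I$.

Let $\Sigma$ enclose $P$. Every filter of $Y$ is the restriction of a filter of $P$, so the principal submatrix $\Sigma_Y$ encloses $Y$. By Bessel's inequality,
$$\sum_v\beta_v^\top\Sigma_Y^{-1}\beta_v\le\mathbb E\,\mathbf 1_F^\top\Sigma_Y^{-1}\mathbf 1_F\le1.$$
Let $Q=\operatorname{diag}(q_x)_{x\in Y}$. Form the matrix with columns $Q^{1/2}\beta_v$, over nodes with $Y_v\ne\emptyset$ and depth between $0$ and an arbitrary $s_{\max}$. By (1) and item 1 of Lemma 3.3, taking the infimum over $\Sigma$, its singular values satisfy $\sum_i\sigma_i\le\sqrt{\mathrm{OPT}}$.

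*Adding up the scales.* Put $\tau_v=\sqrt{2^{-s}q(Y_v)}$, which is at least $\|Q^{1/2}\beta_v\|_2$. If $v\ne v'$ and $Y_v$ meets $Y_{v'}$, then the nodes have different depths and the deeper set is contained in the other. In that case $\tau_v$ and $\tau_{v'}$ differ by a factor of at least $\sqrt2$. The columns with $\tau_v\in(\tau/\sqrt2,\tau]$ therefore have disjoint supports. Deleting columns cannot increase singular values, so
$$\sum_{v:\ \tau_v\in(\tau/\sqrt2,\tau]}\|Q^{1/2}\beta_v\|_2^2\le\sum_i\min(\sigma_i^2,\tau^2).$$
Divide by $\tau$ and sum over all integer powers $\tau$ of $\sqrt2$. The right side sums to $O(\sum_i\sigma_i)$. Writing $v(s,x)$ for the node of depth $s$ with $x\in Y_v$, we obtain
$$\sum_{s=0}^{s_{\max}}2^{-s/2}\sum_{x\in Y}\frac{q_x\,\theta_s(x)^2}{\sqrt{q(Y_{v(s,x)})}}\lesssim\sqrt{\mathrm{OPT}}.\tag{4}$$

Now average over uniform $\xi$, which gives $\mathbb E\,\theta_s(x)^2=1/12$. Fix a cluster of depth $s$, and let $m_i$ be the $q$-mass of its part in the $i$th slab of height $2^{-s}$. For $x$ in that part, $q(Y_{v(s,x)})\le m_{i-1}+m_i+m_{i+1}$ for every $\xi$. By Cauchy–Schwarz, summing over $i$ with $m_i>0$,
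$$\sum_i\frac{m_i}{\sqrt{m_{i-1}+m_i+m_{i+1}}}\ge\frac{\left(\sum_i\sqrt{m_i}\right)^2}{\sum_i\sqrt{m_{i-1}+m_i+m_{i+1}}}\ge\frac13\sum_i\sqrt{m_i}.$$
Insert this into the average of (4), keep the even depths, and let $s_{\max}\to\infty$. ∎

Components of $P$ itself may have large diameter, so one cell may absorb many sites. We break them up by discarding elements at random. The tool is Lemma 3.1 of [MN07]: for every finite metric space and $R>0$, there is a random partition $\Pi_R$ into parts of diameter at most $R$ such that
$$\mathbb P[B(y,t)\subseteq\Pi_R(y)]\ge\left(\frac{|B(y,R/8)|}{|B(y,R)|}\right)^{16t/R}\quad\text{for all }y\text{ and }0<t\le R/8.\tag{5}$$
Here $\Pi_R(y)$ is the part containing $y$.

**Lemma 3.7.** There is a random set $Y\subseteq P$ that contains each element with probability at least $1/2$ and always has the following property. If $x\in Y$, $r\in\mathcal R$, $j\ge0$, and $|B(x,2K_jr)|<N_{j+1}$, then the $r$-component of $Y$ containing $x$ has diameter at most $K_jr$.

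*Proof.* Draw $\Pi_R$ for each power of two $R$. Let $\lambda_y(R)=1+\ln|B(y,R)|$ and $t_y(R)=R/(100\lambda_y(R)^2)$. Put $y$ in $Y$ if $B(y,t_y(R))\subseteq\Pi_R(y)$ for all $R$. By (5), this fails at scale $R$ with probability at most
$$0.16\cdot\frac{\lambda_y(R)-\lambda_y(R/8)}{\lambda_y(R)^2}\le0.16\left(\frac1{\lambda_y(R/8)}-\frac1{\lambda_y(R)}\right).$$
The sum over $R$ splits into three telescoping series and is at most $0.48$.

Given $x,r,j$ as in the statement, let $R=K_jr$. Each $y\in\Pi_R(x)$ has $B(y,R)\subseteq B(x,2R)$. Hence $\lambda_y(R)\le3\cdot2^j$ and $t_y(R)\ge r$. No step of length at most $r$ from a point of $Y\cap\Pi_R(x)$ can leave $\Pi_R(x)$, so the component lies inside this part. ∎

**Lemma 3.8.** The stable sites have total weight $\lesssim\sqrt{\mathrm{OPT}}$. For each $j$, the sites of level $j$ have total weight $\lesssim4^j\sqrt{\mathrm{OPT}}$.

*Proof.* Draw $Y$ from Lemma 3.7. For any nonempty set $S$,
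$$\mathbb E\sqrt{q(S\cap Y)}\ge\frac{\mathbb E\,q(S\cap Y)}{\sqrt{q(S)}}\ge\frac12\sqrt{q(S)}.$$
It therefore suffices to prove both bounds for each fixed $Y$, using the weights $r\sqrt{q(B(z,r)\cap Y)}$.

For the first bound, suppose an $r$-cell $C$ meets the balls $B(z_i,r)$ of distinct stable sites $(z_1,r),\dots,(z_n,r)$. We claim that $n\le2$. Choose the numbering so that $c(z_1,r)$ is smallest, and let $j$ be the level of $(z_1,r)$. Stability lets us apply Lemma 3.7 at a point of $C\cap B(z_1,r)$, so $C$ has diameter at most $K_jr$. Every $B(z_i,2r)$ is thus contained in $B(z_1,3K_jr)$.

Moreover, no chain meets two of the balls $B(z_i,2r)$. A point of $B(z_i,2r)$ has height within $4r^2+r^2$ of a point of $C$, and heights in $C$ differ by at most $r^2$. Two comparable points in these balls are therefore within distance $\sqrt{11}\,r<4r$. This would put the two centers within $8r$ of each other. It follows that
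$$n\,c(z_1,r)\le\sum_i\operatorname{hit}(B(z_i,2r))\le\operatorname{hit}(B(z_1,3K_jr))\le2c(z_1,r),$$
which proves the claim.

By subadditivity of the square root, the stable sites of radius $r$ have total weight at most $2\sum_Cr\sqrt{q(C)}$, where $C$ ranges over the $r$-cells. Lemma 3.6 gives the first bound.

For the second, let $(z,r)$ have level $j$ and put $r'=r/(4K_j)$. Each $x\in Y\cap B(z,r)$ has
$$B(x,2K_jr')=B(x,r/2)\subseteq B(z,a_{j+1}r),$$
so its $r'$-component has diameter at most $r/4$. An $r'$-cell therefore meets $B(z,r)$ for at most one site of level $j$ and radius $r$. These sites have total weight at most $4K_j\sum_Cr'\sqrt{q(C)}$, where $C$ ranges over the $r'$-cells. Apply Lemma 3.6 again. ∎

### 3.4 Unstable Sites

It remains to handle unstable sites of high level. Such a site has many elements near it, and many nearby elements force a large variance.

**Lemma 3.9.** If $(z,r)$ is a site of level $j$ and $A\subseteq B(z,a_jr)$ is nonempty, then
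$$\max_{x\in A}G_{xx}\ge\frac{\gamma_j^2\ln^2(|A|+1)}{9\pi^2\,c(z,r)}.$$

*Proof.* Let $\varphi:P\to[0,1]$ equal 1 on $B(z,a_jr)$, equal 0 outside $B(z,(a_j+\gamma_j)r)$, and be affine in $D(\cdot,z)$ in between. It is $1/(\gamma_jr)$-Lipschitz. For a filter $F$, let $v$ be the pointwise product $\varphi\mathbf 1_F$.

If a chain $\Gamma$ misses $B(z,(a_j+\gamma_j)r)$, then $v^\top L_\Gamma v=0$. Otherwise, consider the elements of $\Gamma$ with height within $4r^2$ of $h(z)$. They are consecutive, and $v$ vanishes on the rest of $\Gamma$. The step into this stretch, the step out of it, and the step where $\mathbf 1_F$ changes each contribute at most 1. Any other step $p\prec p'$ in the stretch contributes at most
$$\frac{D(p,p')^2}{(\gamma_jr)^2}=\frac{h(p')-h(p)}{(\gamma_jr)^2}.$$
Thus $v^\top L_\Gamma v\le3+8/\gamma_j^2\le9/\gamma_j^2$.

Averaging gives $v^\top Lv\le\kappa$, where $\kappa=9c(z,r)/\gamma_j^2$. Equivalently, $vv^\top\le\kappa G$. Let $F$ range over the suffixes of a linear extension, and restrict to the coordinates in $A$, where $\varphi=1$. Every suffix indicator $w$ of the resulting order on $A$ then satisfies $w^\top(\kappa G_A)^{-1}w\le1$. Apply Lemma 2.7 to $\kappa G_A$. ∎

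The next two lemmas bound the two factors in an application of Cauchy–Schwarz.

**Lemma 3.10.** Summing over the unstable sites of level $j$,
$$\sum_{(z,r)}\frac{q(B(z,r))}{c(z,r)}\lesssim(j+1)^5\,4^{-j}\Lambda.$$

*Proof.* By item 2 of Lemma 3.3, we can list $P$ so that $q_x$ and $G_{xx}$ are both nondecreasing. For a site of level $j$, let $n=|B(z,a_jr)|\ge N_j$, and let $H(z,r)$ consist of the last $\lceil n/2\rceil$ elements of this ball in the list. Then $q(B(z,r))\le2q(H(z,r))$.

For $y\in H(z,r)$, apply Lemma 3.9 to the elements of the ball listed no later than $y$. There are at least $N_j/2$ of them, and their largest variance is $G_{yy}$. Therefore
$$\frac1{c(z,r)}\lesssim(j+1)^4\,4^{-j}G_{yy}.\tag{6}$$

Fix $y$ and consider the unstable sites of level $j$ with $y\in H(z,r)$. By separation, there is at most one for each radius. Suppose two of them satisfy $\gamma_jr'\ge(3K_j+2)r$. Then
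$$B(z,3K_jr)\subseteq B(y,\gamma_jr')\subseteq B(z',(a_j+\gamma_j)r').$$
The last ball has fewer than $N_{j+1}$ elements. So $(z,r)$ meets the first condition for stability and must fail the second, which gives $c(z',r')>2c(z,r)$.

Since $\log_2((3K_j+2)/\gamma_j)\lesssim j+1$, these sites split into $O(j+1)$ sequences along which $1/c$ at least halves at each step. By (6), their values of $1/c$ sum to $O((j+1)^54^{-j}G_{yy})$. Multiply by $2q_y$ and sum over $y$. ∎

**Lemma 3.11.** Summing over all sites of level $j$,
$$\sum_{(z,r)}r^2c(z,r)\lesssim(j+1)^4\,2^j.$$

*Proof.* It suffices to fix a chain $\Gamma$ and bound $\sum r^2$ over the sites of level $j$ for which $\Gamma$ meets $B(z,(a_j+\gamma_j)r)$. Let $\alpha$ be the largest power of two that is at most $\gamma_j^2$. For each such site, choose $p\in\Gamma$ in this ball, and let $I(z,r)$ be the half-open dyadic interval of length $\alpha r^2$ containing $h(p)$.

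Every element of $\Gamma$ with height in $I(z,r)$ is within $\gamma_jr$ of $p$, and so lies in $B(z,a_{j+1}r)$. This has two consequences. First, $I(z,r)$ contains the heights of between 1 and $N_{j+1}$ elements of $\Gamma$. Second, different sites receive different intervals: the length determines $r$, and separation then determines $z$.

The maximal intervals in this collection are disjoint subsets of $[0,2)$. Inside one of them, at most $\min(2^n,N_{j+1})$ dyadic subintervals of relative length $2^{-n}$ contain a height of $\Gamma$. The collection thus has total length at most $2(\log_2N_{j+1}+2)\lesssim2^j$. Dividing by $\alpha>\gamma_j^2/2$ proves the lemma. ∎

**Theorem 3.12.** There is an absolute constant $C$ such that, for every finite poset and every symmetric norm,
$$\mathrm{OPT}\le\Lambda\le C\cdot\mathrm{OPT}.$$

*Proof.* The first inequality is Lemma 3.2. By Cauchy–Schwarz and Lemmas 3.10 and 3.11, the unstable sites of level $j$ have total weight $\lesssim(j+1)^52^{-j/2}\sqrt\Lambda$. Use this for levels $j\ge J$, and use Lemma 3.8 for the stable sites and for levels below $J$. Lemma 3.4 then gives an absolute constant $C_0$ such that, for every $J\ge 0$,
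$$\sqrt\Lambda\le C_0\,4^J\sqrt{\mathrm{OPT}}+C_0\sqrt\Lambda\sum_{j\ge J}(j+1)^52^{-j/2}.$$
The series converges, so an absolute constant $J$ makes the last term at most $\sqrt\Lambda/2$. Rearranging proves the second inequality. ∎

### 3.5 Computing the Noise

We now only need good chain noise. For total squared error, it is enough to start from the $d$ singleton chains and add $d$ more greedily.

> **Algorithm 1: Chain Noise for Total Squared Error**
>
> 1. **Input:** poset $P$ with $d$ elements
> 2. Set $W=I$
> 3. Repeat $d$ times: find a chain $\Gamma$ maximizing $\operatorname{tr}(W^{-1}L_\Gamma W^{-1})$, and add $L_\Gamma$ to $W$
> 4. Return $\Sigma=2d\,W^{-1}$

**Lemma 3.13.** For the $\ell_1$ norm, Algorithm 1 runs in time $O(d^4)$ and returns an enclosing matrix with $\operatorname{tr}\Sigma\le10\Lambda$. For any symmetric norm that can be evaluated in polynomial time, an enclosing matrix with $\|\operatorname{diag}\Sigma\|\le4\Lambda$ can be computed in polynomial time.

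*Proof.* Since $I=\sum_xL_{\{x\}}$, the output of Algorithm 1 is $G_\nu$ for the uniform distribution $\nu$ on a list of $2d$ chains. It encloses $P$ by Lemma 3.2.

The objective in step 3 is $\sum_i\|W^{-1}(e_{p_i}-e_{p_{i-1}})\|_2^2$, with $e_{p_0}=0$. After computing $W^{-2}$ in time $O(d^3)$, maximizing it is a longest path problem in a directed acyclic graph, which takes time $O(d^2)$.

Let $f=\operatorname{tr}W^{-1}$, and let $\mu$ be optimal. Cauchy–Schwarz gives $f^2\le\operatorname{tr}(W^{-1}L_\mu W^{-1})\cdot\Lambda$, so the chosen chain has objective at least $f^2/\Lambda$. Also $L_\Gamma\le4I\le4W$. Since $1/(1+t)\le1-t/5$ on $[0,4]$,
$$(W+L_\Gamma)^{-1}\le W^{-1}-\tfrac15W^{-1}L_\Gamma W^{-1}.$$
Each iteration thus decreases $f$ by at least $f^2/(5\Lambda)$, and so increases $1/f$ by at least $1/(5\Lambda)$. At the end, $f\le5\Lambda/d$ and $\operatorname{tr}\Sigma\le10\Lambda$.

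For a general norm, identify chains with source-sink paths in the directed graph of $\prec$, after joining a source $p_0$ to every element and every element to a sink. The matrix $L_\mu$ is linear in the edge probabilities of the path. By flow decomposition, these range over the polytope of unit flows, which has $O(d^2)$ variables and constraints.

Minimize $\|\operatorname{diag}\Sigma\|$ over this polytope, where $\Sigma=2(L_\mu+I/d)^{-1}$. Each such $\Sigma$ is a chain noise covariance, and the minimum is at most $2\Lambda$. Normalize the norm so that $\|e_x\|=1$. The objective is then convex, at least 1, and Lipschitz with constant $\operatorname{poly}(d)$. The ellipsoid method [GLS88] minimizes it within a factor of 2 in polynomial time. ∎

Combining the pieces yields the main result.

**Theorem 3.14.** Let $P$ be any poset with $d$ elements, and let $\|\cdot\|$ be a symmetric norm that can be evaluated in polynomial time. In polynomial time, and in time $O(d^4)$ for total squared error, we can compute an enclosing matrix $\Sigma$ with $\|\operatorname{diag}\Sigma\|\lesssim\mathrm{OPT}$. The mechanism
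$$\mathcal M(X)=T(X)+N(0,\Sigma/(2\rho))$$
is $\rho$-zCDP, and after this preprocessing its noise can be sampled in time $O(d^2)$. Moreover:

1. If $\rho\le1/2$, then $\operatorname{err}(\mathcal M)\lesssim\operatorname{err}(\mathcal M')$ for every $\rho$-zCDP mechanism $\mathcal M'$.
2. If $0<\delta\le\varepsilon\le1/4$ and $\rho=\varepsilon^2/(16\ln(1/\delta))$, then $\mathcal M$ is $(\varepsilon,\delta)$-DP, and $\operatorname{err}(\mathcal M)\lesssim\ln(1/\delta)\operatorname{err}(\mathcal M')$ for every $(\varepsilon,\delta)$-DP mechanism $\mathcal M'$.

*Proof.* Lemma 3.13 and Theorem 3.12 provide $\Sigma$. After one Cholesky factorization, a noise sample costs one matrix-vector product. We have $\operatorname{err}(\mathcal M)=\|\operatorname{diag}\Sigma\|/(2\rho)$, and the remaining claims follow from Lemmas 2.2 and 2.6. ∎

### 3.6 Testing an Arbitrary Ellipse Is Hard

One might hope to obtain Theorem 3.14 by searching over all ellipses with an approximate separation oracle, as in [NT24]. Unless $\mathrm P=\mathrm{NP}$, no efficient oracle achieves a constant factor. The quadratic form below is the collision value of a projection game, studied by Dinur and Steurer [DS14].

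**Theorem 3.15.** Given a poset and a positive definite matrix $W$, it is NP-hard to approximate $\max_F\mathbf 1_F^\top W\mathbf 1_F$ within any constant factor. This holds even for disjoint unions of chains.

*Proof.* A Label Cover instance consists of a bipartite graph and a map $\pi_{ab}:[m]\to[m']$ for each edge $ab$. A labeling $\ell$ satisfies the edge if $\pi_{ab}(\ell(a))=\ell(b)$. For every constant $\eta>0$, it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most an $\eta$ fraction can [ALM+98, Raz98].

Create a chain of $m$ elements for each left vertex $a$. The successive differences of a record along this chain, starting from 0, form either the zero vector or a standard basis vector $e_{\ell(a)}$. Filters thus correspond to partial labelings of the left side. For each right vertex $b$, let $y_b$ be the average of $e_{\pi_{ab}(\ell(a))}$ over its neighbors $a$, with unlabeled neighbors contributing zero. This vector is linear in $\mathbf 1_F$. Drawing $b$ proportionally to its degree, $\mathbb E_b\|y_b\|_2^2$ is a positive semidefinite form in $\mathbf 1_F$.

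A labeling that satisfies every edge gives the form value 1. In the other case, labeling each $b$ by the largest coordinate of $y_b$ shows that $\mathbb E_b\|y_b\|_2^2\le\mathbb E_b\|y_b\|_\infty\le\eta$. Adding $(\eta/d)I$ makes the form positive definite and leaves a gap between $1$ and $2\eta$. ∎

## 4 Comparison with Simpler Mechanisms

This section compares chain noise with two baselines analytically. We omit the common factor $1/(2\rho)$ from all variances.

### 4.1 Baselines

The first baseline adds independent noise to each count. The all-ones vector is a record, so a diagonal enclosing matrix has $\sum_x1/\Sigma_{xx}\le1$. Its average variance is therefore at least $d$, whatever the poset.

The second baseline uses Dilworth's theorem to partition $P$ into $w$ chains, where $w$ is the size of the largest antichain. It runs an independent Gaussian continual counter on each chain. An even split of the privacy budget gives variance $O(w\log^2d)$ per count.

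Conversely, every bit pattern on a largest antichain $A$ extends to a record. A uniform pattern has covariance $I/4$, so any enclosing matrix has $\operatorname{tr}\Sigma_A^{-1}\le4$, and hence some variance is at least $w/4$. The second baseline is thus within $O(\log^2d)$ of optimal for the largest variance.

### 4.2 Layered Posets

Consider a curriculum with $k$ stages of $k$ courses each, where every course requires all courses of the preceding stage. This poset has $d=k^2$ elements in $k$ layers, and $w=k$.

Let $\Gamma$ contain one independent uniform element from each layer. Edges between adjacent layers have conductance $1/k^2$, and edges from the bottom layer to the ground have conductance $1/k$. Send a unit current from $x$ to the ground, spreading it evenly over each lower layer. The first step has energy $k$, and each later step has energy 1. By Thomson's principle, chain noise has variance at most $2k$ on every count.

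In any partition into $k$ chains, each chain has one element per layer. Let $\Sigma$ be an enclosing matrix that is block diagonal for this partition, and let $V_i$ be its average variance on the $i$th chain. Average the enclosing constraint over the $k$ nonempty filters made of whole layers. Lemma 2.7 gives
$$\sum_{i=1}^k\frac{\ln^2(k+1)}{\pi^2V_i}\le1,$$
so the average variance is at least $k\ln^2(k+1)/\pi^2$.

| Gaussian noise | Average variance on the layered poset |
|---|---|
| Independent across counts | at least $d$ |
| Independent across a minimum chain partition | $\Omega(\sqrt d\log^2d)$ |
| Chain noise | at most $2\sqrt d$ |

## 5 Discussion

Up to a constant factor, Gaussian noise can exploit only one feature of partially ordered data: a record changes at most once along a chain. This replaces exponentially many privacy constraints by a flow problem.

Three questions remain. First, our constant is far larger than the losses in Section 4, and we do not know the best constant in Theorem 3.12 or whether the exact minimum-trace ellipse can be found in polynomial time. Second, the proof uses symmetry of the norm in Lemma 3.10, so it does not cover losses that weight individual counts arbitrarily. Third, our comparison with arbitrary mechanisms allows databases of any size. When the number of records is small, biased mechanisms can do better, and the optimal error in that regime is not determined here.

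## A Lower Bound Proof

The argument adapts the averaging reductions of [BDKT12, ENU20].

*Proof of Lemma 2.6.* On neighboring databases, the outputs of $\mathcal M$ are within total variation distance $\tau\le1/2$. Here $\tau=\sqrt{\rho/2}$ in the first case, by Pinsker's inequality, and $\tau=2\varepsilon$ in the second. It suffices to show $\operatorname{err}(\mathcal M)\gtrsim\mathrm{OPT}/\tau^2$. We may assume the error is finite, so the biases and covariances of $\mathcal M(X)$ are bounded uniformly in $X$.

Let $k=\lfloor1/(2\tau)\rfloor\ge1/(4\tau)$, and write $X+kF$ for $X$ with $k$ more copies of $\mathbf 1_F$. The outputs on $X$ and $X+kF$ are within total variation distance $1/2$.

If real random variables $A$ and $A'$ are this close, their laws dominate a common measure of mass $1/2$. Integrating
$$(\mathbb EA-\mathbb EA')^2\le2(t-\mathbb EA)^2+2(t-\mathbb EA')^2$$
over $t$ against that measure gives $(\mathbb EA-\mathbb EA')^2\le4(\operatorname{Var}A+\operatorname{Var}A')$. Apply this in every direction. The vector $\Delta_F(X)=\mathbb E\mathcal M(X+kF)-\mathbb E\mathcal M(X)$ then satisfies
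$$\Delta_F(X)\Delta_F(X)^\top\le4\big(\operatorname{Cov}\mathcal M(X)+\operatorname{Cov}\mathcal M(X+kF)\big).\tag{7}$$

Now let $X$ contain $kn_F$ copies of each record $\mathbf 1_F$, where the $n_F$ are independent and uniform on $\{0,\dots,n-1\}$. Let $\Sigma_n$ be the average over $X$ of the conditional covariance $\operatorname{Cov}\mathcal M(X)$. Telescoping in $n_F$ shows that, as $n\to\infty$, the average of $\Delta_F(X)$ is $k\mathbf 1_F+o(1)$ and the average of $\operatorname{Cov}\mathcal M(X+kF)$ is $\Sigma_n+o(1)$.

Let $\bar\Sigma$ be a limit point of $\Sigma_n$. Averaging (7) and applying Jensen's inequality gives $k^2\mathbf 1_F\mathbf 1_F^\top\le8\bar\Sigma$ for every $F$. The records span $\mathbb R^P$, so $\bar\Sigma$ is positive definite and $8\bar\Sigma/k^2$ encloses $P$. Convexity and monotonicity of the norm give $\|\operatorname{diag}\bar\Sigma\|\le\operatorname{err}(\mathcal M)$. Hence $\mathrm{OPT}\le128\,\tau^2\operatorname{err}(\mathcal M)$. ∎
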